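# Tractable Priors over Tree Belief Networks Are Locally Decomposable

Claude

*Autonomous unpublished manuscript*

## Abstract

Meilă and Jaakkola showed that exact Bayesian learning of tree belief nets takes polynomial time when the structure prior is a product of edge weights, and asked what other prior knowledge can be handled. We prove a converse to their theorem. Divide the variables into finitely many types, and let the prior be *any* distribution over spanning trees that treats variables of the same type alike. Suppose that the marginal likelihood can be computed in polynomial time. Then, under a standard hardness assumption for counting cliques, the frequencies of the subtrees of a tree drawn from the prior factor over edges, in the limit along a sequence of domain sizes. Equivalently, they follow a Poisson branching law. Every admissible law of this kind is approached by tractable priors, so the description is complete. With a single type, tractability forces Poisson degrees. This rules out exact learning with bounded degree, scale-free and hidden weight priors, however they are parametrized.

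## 1 Introduction

Trees are the standard example of a family of graphical models over which one can average exactly. [Meilă and Jaakkola, 2000], called MJ below, showed that if the prior probability of a tree is a product of edge weights, then the sum over all $n^{n-2}$ structures in Bayes' formula is one determinant. They called such priors *decomposable*. They also observed that these priors cannot express beliefs such as a tendency of two edges to occur together, and asked for tractable methods that can.

Later work has carried the determinant to directed structures and to other likelihoods while keeping the product form [Ziebart et al., 2007, Schwaller et al., 2015]. The negative results we know of each concern one form of prior: a prescribed shape [Papadimitriou and Yannakakis, 1982], or weights on the number of children and on adjacent edges [McDonald and Satta, 2007]. They leave open whether some other prior could express the same beliefs and admit a formula yet to be discovered.

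This paper gives a converse that assumes no functional form. We require only that the prior not distinguish between variables of the same type. We show that if it is tractable, by any algorithm, then the subtree below a typical variable is generated by a Poisson branching process, whose law is a product over edges. Thus a constraint on running time determines a limit law. The laws that remain possible are exactly those produced by the directed Matrix Tree Theorem with one hub.

The proof has two halves. The first shows that tractability makes certain signed subtree statistics vanish. It builds on the homomorphism expansions of [Curticapean et al., 2017]. The second shows that trees on which these statistics vanish are Poisson. The closest results in spirit are the classification of tractable immanants [Curticapean, 2021] and of polynomials with small symmetric circuits [Dawar et al., 2025].

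Section 2 defines the problem. Sections 3 and 4 present the two halves, and section 5 joins them into the main theorem. Section 6 applies it to particular priors and section 7 discusses its scope. The longer proofs are in the appendix.

## 2 Symmetric priors and the Bayesian learning problem

Let $V=\{1,\ldots,n\}$ be the set of variables and $E$ the edge set of a spanning tree. A *structure prior* is a sequence of distributions $P_n(E)$, and $\langle\cdot\rangle$ denotes an average under $P_n$. For the parameters we keep the Dirichlet priors of MJ. The marginal likelihood of a complete data set $\mathcal D$ is then

$$P(\mathcal D)=W_0\,Z_n(W),\qquad Z_n(w)=\sum_E P_n(E)\prod_{uv\in E}w_{uv},\tag{1}$$

where $W_0$ and the edge weights $W_{uv}$ are computable in polynomial time from the data and the hyperparameters.

We call the prior *tractable* if an algorithm, possibly randomized, takes rational hyperparameters, data and an integer $b$, and returns $P(\mathcal D)$ within $2^{-b}$ in time polynomial in the input length and $b$. Exact polynomial algorithms are a special case.

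**Lemma 1** *If the prior is tractable, then $Z_n(w)$ can be computed within $2^{-b}$ in polynomial time for all rational weights $w$, of either sign.*

To see this, let the variables take values $\pm1$. Take as hyperparameters the marginals of the distribution $2^{-n}(1+\sum_{u<v}\delta_{uv}x_ux_v)$, where $|\delta_{uv}|\le n^{-2}$. The single observation $(1,\ldots,1)$ has marginal likelihood $2^{-n}Z_n(1+\delta)$. Now $Z_n(1+y(w-1))$ is a polynomial of degree less than $n$ in $y$. Interpolation from $n$ small values of $y$ gives its value at $y=1$, with the loss of polynomially many bits.

Some restriction on the prior is needed, since a prior concentrated on any one tree is trivially tractable. Ours says that the knowledge refers to kinds of variables rather than to individual ones.

**Assumption 1 (Symmetry)** *There are a finite set $\Gamma$ of types and a constant $\gamma>0$ such that, for all large $n$, each variable $v$ has a type $\tau(v)$ computable in polynomial time, each type $\tau$ has $n_\tau\ge\gamma n$ variables, and $P_n$ is invariant under type preserving permutations.*

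Multiplying a prior by known positive edge weights only rescales $w$ in (1). Our results therefore also apply to the symmetric factor of such a product.

**Assumption 2 (Hardness of counting cliques)** *There is no constant $c$ such that, for every $k$, some randomized algorithm counts the $k$-cliques of a graph on $r$ vertices in time $\mathcal O(r^c)$.*

This is the conjecture $\mathrm{FPT}\neq\#\mathrm W[1]$ [Flum and Grohe, 2004], in the form that allows randomness and a different algorithm for each $k$.

**The fringe law.** Root $E$ at variable $n$. The *fringe* of $v$ is the rooted, typed tree formed by $v$ and its descendants [Aldous, 1991]. Let $\nu_E(S)$ be the fraction of variables whose fringe is isomorphic to $S$. When $n>2|S|$, at most one edge has a side of size $|S|$ containing the root. So the choice of root changes $\nu_E(S)$ by at most $1/n$.

Let $p$ be a positive probability vector on $\Gamma$ and $M$ a nonnegative matrix with

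$$\sum_\tau p_\tau M_{\tau\sigma}\le p_\sigma\quad\text{for all }\sigma .\tag{2}$$

The *Poisson law* $\nu_{p,M}$ draws the type of the root from $p$. It then gives each vertex of type $\tau$, independently, a Poisson number of children of type $\sigma$ with mean $M_{\tau\sigma}$. By (2), $M$ has spectral radius at most 1, so the tree is almost surely finite. Put $\lambda_\tau=\sum_\sigma M_{\tau\sigma}$, $q_\tau=p_\tau e^{-\lambda_\tau}$ and $\alpha_{\tau\sigma}=M_{\tau\sigma}e^{-\lambda_\sigma}$. Writing $\tau(S)$ for the type of the root, we have

$$\nu_{p,M}(S)=\frac{q_{\tau(S)}\,\alpha(S)}{|\mathrm{Aut}\,S|},\qquad \alpha(S)=\prod_{u\to v\text{ in }S}\alpha_{\tau(u)\tau(v)}.\tag{3}$$

This is a decomposable distribution over subtrees. We denote by $\Delta(E)$ the total variation distance from $\nu_E$ to the set of Poisson laws. Our goal is to show that tractability makes $\Delta$ small.

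## 3 Cumulants of tractable priors

A *label* is a type together with a number $z\in[0,1)$. An *embedding* $\iota$ of a labelled tree $C$ in $E$ is an injective map preserving types and edges. Define

$$\phi_E(C)=\frac1n\sum_\iota\prod_{v\in C}z_v^{\deg_E\iota(v)-\deg_Cv}.\tag{4}$$

A vertex with $z_v=0$ is called *closed*, because its image may have no further neighbours.

The factors $z_v$ damp the variables of high degree. Building the embedding outwards from one vertex gives a bound that is uniform in $E$:

$$\phi_E(C)\le\prod_{v\in C}\ \sup_{d\ge \deg_C v}\ d^{\deg_Cv}z_v^{\,d-\deg_Cv}.\tag{5}$$

For a single vertex we write $g_E(v)=\phi_E(v)$. Jensen's inequality gives $g_E(v)\ge\gamma z_v^{2/\gamma}$.

For a labelled forest $F$, let $\phi_E(F)$ be the product over its components. For a multigraph with a cycle, including a repeated edge, let $\phi_E(F)=0$. When all $z_v>0$, put $\bar\phi_E(F)=\phi_E(F)/\prod_{v\in F}g_E(v)$.

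A *diagram* $H$ is a finite multigraph without loops or isolated vertices, whose labels have rational $z>0$. A *splitting* $\rho$ chooses at each vertex $v$ a partition $\rho_v$ of the edge ends at $v$. The multigraph $H_\rho$ has one copy of $v$ for each block. The *cumulant* of $H$ is

$$\kappa_E(H)=\sum_\rho\mu(\rho)\,\bar\phi_E(H_\rho),\qquad \mu(\rho)=\prod_v(-1)^{|\rho_v|-1}(|\rho_v|-1)!\,.\tag{6}$$

Here $\mu$ is the Möbius function of the partition lattice, so

$$\bar\phi_E(H)=\sum_\rho\kappa_E(H_\rho).\tag{7}$$

Cumulants multiply over disjoint unions.

**Theorem 2** *Under assumptions 1 and 2, let the prior be tractable. Then there are an integer $t$ and an infinite sequence of values of $n$ along which $\langle\kappa_E(H)^2\rangle\to0$ for every diagram $H$ of treewidth greater than $t$.*

The uniform prior shows why treewidth appears. Its $Z_n$ is a polynomial in the traces of powers of the Laplacian, and these traces involve only cycles with pendant edges. Theorem 2 says that every tractable prior obeys a similar restriction. A surviving diagram of large treewidth could be isolated from $Z_n$ and used to count cliques.

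## 4 Trees with vanishing cumulants

This section involves neither priors nor computation. Consider a sequence of typed trees $E_n$ with $n\to\infty$, in which every type has frequency at least $\gamma$. Call it *narrow* if, for some $t$, we have $\kappa_{E_n}(H)\to0$ for all diagrams of treewidth greater than $t$.

Each $\phi_{E_n}(C)$ is a power series in $z$ with nonnegative coefficients. By (5) we may pass to a subsequence on which all these series converge, both coefficientwise and for all $z<1$. We denote the limits by $\phi,g,\kappa$. Lemmas 3–6 refer to such a limit of a narrow sequence.

A *network* $U$ is a labelled simple graph in which each edge either is *forced* or carries a real weight $w_e$. Its partition function is

$$\Phi(U)=\sum_F\phi(F)\prod_{e\in F,\ e\text{ not forced}}w_e,\tag{8}$$

where $F$ ranges over the spanning subgraphs containing all forced edges. Isolated vertices count as components. For a rooted network $R$, let $U+_vR$ be obtained by joining the root of $R$ to $v\in U$ with a forced edge. A labelled tree is regarded as a network with all edges forced.

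**Lemma 3** *Let $\Phi(R)=0$. For every labelled tree $C$ and every $v\in C$ with $z_v>0$,*
$$\Phi(C+_vR)=a\,\phi(C),$$
*where $a$ depends only on $R$ and the label of $v$.*

In other words, attaching such a network reveals nothing about the rest of the tree. This is the only place where narrowness is used. The simplest choice of $R$ is one closed vertex, and it yields the next lemma.

**Lemma 4** *There are constants $\alpha_{\tau\sigma}\ge0$ such that attaching a closed leaf of type $\sigma$ to any vertex of type $\tau$ multiplies $\phi(C)$ by $\alpha_{\tau\sigma}$.*

Define $\alpha(S)$ from these constants as in (3), and put

$$\lambda_\tau=\sum_S\frac{\alpha_{\tau,\tau(S)}\,\alpha(S)}{|\mathrm{Aut}\,S|},\qquad \psi(C)=e^{-\sum_v\lambda_{\tau(v)}z_v}\,\phi(C).\tag{9}$$

The *branches* of an embedding at $v$ are the components of $E_n-\iota(v)$ that do not meet $\iota(C)$. Given $L$, a branch is *large* if it has more than $L$ vertices, and *small* otherwise.

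**Lemma 5** *The $\lambda_\tau$ are finite. Modify (4) by weighting each small branch at $v$ with $s_v$ and each large one with $z_v$. As $n\to\infty$ and then $L\to\infty$, the result converges coefficientwise to $e^{\sum_v\lambda_{\tau(v)}s_v}\psi(C)$. Moreover, $\psi(C)$ is a polynomial of degree at most 2 with nonnegative coefficients.*

The terms of degree 2 correspond to long paths, on which the fringes are unbounded. A second use of lemma 3 shows that such paths hold a vanishing fraction of the variables.

**Lemma 6** *The limits $\nu(S)=\lim\nu_{E_n}(S)$ sum to 1.*

We can now identify $\nu$. Close all the vertices of $S$ except its root. Then $|\mathrm{Aut}\,S|\,\nu(S)$ is the coefficient of $z_{\rm root}$ in $\phi(S)$. By lemma 4 it equals $q_{\tau(S)}\alpha(S)$, where $q_\tau$ is the limiting frequency of leaves of type $\tau$.

A rooted tree is a root with a multiset of subtrees, so $\sum_{\tau(S)=\tau}\alpha(S)/|\mathrm{Aut}\,S|=e^{\lambda_\tau}$. It follows that $\nu$ is given by (3), with $p_\tau=q_\tau e^{\lambda_\tau}$ and $M_{\tau\sigma}=\alpha_{\tau\sigma}e^{\lambda_\sigma}$.

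By lemma 6 the convergence to $\nu$ holds in total variation. Hence $p$ is the vector of limiting type frequencies. Every variable has at most one parent, so Fatou's lemma gives (2). This reasoning applies to every convergent subsequence, and we obtain

**Theorem 7** *If $E_n$ is narrow, then $\Delta(E_n)\to0$.*

## 5 Bayesian learning with symmetric priors

The two halves now give the main result.

**Theorem 8** *Under assumptions 1 and 2, every tractable prior satisfies*
$$\liminf_{n\to\infty}\ \langle\Delta(E)\rangle=0 .$$

Suppose instead that $\langle\Delta\rangle\ge\epsilon>0$ for all large $n$. Since $\Delta\le1$, the event $\Delta(E)\ge\epsilon/2$ has probability at least $\epsilon/2$. Along the sequence of theorem 2, each of the countably many cumulants of treewidth greater than $t$ tends to 0 in probability. By a diagonal choice, we can therefore pick a narrow sequence of trees with $\Delta(E_n)\ge\epsilon/2$. This contradicts theorem 7 and completes the proof.

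No Poisson law can be removed from the conclusion.

**Theorem 9** *Let the type frequencies tend to $p$, let $M$ satisfy (2), and let $\epsilon>0$. There is a symmetric prior for which $Z_n$ is computable exactly in polynomial time and, with probability tending to 1, $\nu_E$ is within $\epsilon$ of $\nu_{p,M}$ in total variation.*

The prior in theorem 9 picks one variable as a hub, directs the tree away from it, and uses a product of directed edge weights. Finite mixtures of such priors are tractable too.

To summarize, the fringe laws available to exact Bayesian learning are the Poisson laws, and the Matrix Tree Theorem already reaches all of them. For priors whose fringe statistics have a limit, no new formula can enlarge this set without refuting assumption 2.

## 6 Degree priors and ensembles of trees

With one type, (2) says that the mean number of children is some $\lambda\in[0,1]$. Except at the root, the degree of a variable is one more than its number of children.

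**Corollary 10** *Let $P_n$ be invariant under all permutations. Suppose that for some $\epsilon>0$ and all large $n$, with probability at least $\epsilon$, the histogram of degrees is at total variation distance at least $\epsilon$ from every law $1+\mathrm{Poisson}(\lambda)$, $0\le\lambda\le1$. Then, under assumption 2, the prior is not tractable.*

**Bounded degree.** Degrees that are at most $d$ and have mean tending to 2 stay away from all these laws. So for fixed $d$, *every* permutation invariant prior on trees of maximum degree $d$ is intractable, whatever weights it gives to their shapes.

**Scale-free trees.** The same holds for every such prior whose limiting degree law has a power tail. An example is a preferential attachment tree in which the order of arrival is uniformly random and unknown [Bollobás et al., 2001].

**Hidden weights.** Draw positive weights $\omega_v$ independently from a nondegenerate law with finite mean, and use the decomposable prior with edge weights $\omega_u\omega_v$. By Cayley's formula, the numbers $\deg v-1$ are multinomial counts with probabilities proportional to $\omega$. Their histogram tends to a nondegenerate mixture of Poisson laws, which is not Poisson. The prior is therefore intractable, although it is tractable for known $\omega$. This covers two hidden classes of variables, as well as the Dirichlet weights used by [Duan and Dunson, 2023].

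**Ensembles of trees.** The ensemble model of MJ averages trees with shared parameters under a mixing distribution $P_n(E)$. Its likelihood is the single observation case of (1), which is all that lemma 1 uses. Theorem 8 therefore also restricts the symmetric mixing distributions for which this likelihood can be evaluated.

## 7 Discussion

We have shown that decomposability, introduced as a sufficient condition for exact learning, is also necessary at the level of subtree frequencies. The only additional freedom comes from directing the edges, adding hubs and taking mixtures.

The result has limits. It characterizes the fringe laws of tractable priors, and does not say that every prior with a Poisson fringe is tractable. It does not see features carried by $o(n)$ variables. It does not cover beliefs about individually named pairs of edges, or tied parameters. Finally, it concerns exact or high precision computation, and says nothing about Monte Carlo methods whose cost is polynomial in the inverse error. Which fringe laws those methods can reach, for arbitrary data, is a natural next question.

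## Appendix: proofs

For a multigraph $H$ and edge weights $w$, $\hom(H,w)$ is the sum, over all maps of the vertices of $H$, of the product of the weights of the images of its edges. The maps respect any labels or classes present. We write $|H|$ for the number of edges.

### Proof of theorem 2

Let $m=\lfloor n^{1/4}\rfloor$ and fix a diagram $H$. Constants below may depend on $H$. For each vertex $u$ of $H$ choose a set $X_u$ of $m$ variables of its type, and give them the label of $u$. The sets are disjoint and their union is $X$.

For a splitting $\rho$, place $H_\rho$ on distinct variables, with the copies of $u$ in $X_u$. Call the resulting edge set $F_\rho$. For an edge set $K$ on $V\setminus X$ define

$$c_K(\rho)=\sum_E P_n(E)\prod_{v\in X}z_v^{\,\mathrm{out}(v)},\qquad \hat c_K=\sum_\rho\mu(\rho)\,c_K(\rho).$$

The first sum is over the trees that induce $F_\rho$ on $X$ and $K$ on $V\setminus X$, and $\mathrm{out}(v)$ counts the edges from $v$ to $V\setminus X$. It is zero if $H_\rho$ has a cycle. By symmetry it does not depend on the placement.

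Call $H$ *active at $n$* if $|\hat c_K|\ge2^{-2n^2}$ for some $K$.

**Step 1: active diagrams count cliques.** By the grid theorem [Robertson and Seymour, 1986], for each $k$ there is a $t(k)$ such that every graph of treewidth greater than $t(k)$ has a $k\times k$ grid minor. Suppose that a finite family of such diagrams has an active member for every large $n$. We show how to count $k$-cliques in time $\mathcal O(r^c)$, with $c$ independent of $k$.

We first recall the encoding of [Grohe, 2007, Dalmau and Jonsson, 2004]. Each vertex of $H$ takes as its value a pair of vertices of the input graph, subject to these conditions:

- The vertices in the branch set of grid point $(i,j)$ share one value. Its two entries are equal if $i=j$ and adjacent otherwise.
- Neighbouring branch sets agree in the first entry along rows, and in the second along columns.
- Vertices outside the branch sets have one allowed value.

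The conditions can be written as 0/1 matrices $A^e$, one for each edge of $H$. Then $\hom(H,A)$ is $k!$ times the number of $k$-cliques.

Choose a large $n=\mathcal O(r^8)$ with $m\ge r^22^{|H|}$ for all members of the family. Index part of $X_u$ by pairs $(a,\xi)$. Here $a$ is a value, and $\xi$ is a vector of signs on the edges at $u$ whose product is $+1$. For $e=uv$ put

$$D^e\big((a,\xi),(a',\xi')\big)=A^e(a,a')\,\xi_e\,\xi'_e,$$

and let $D^e$ be zero elsewhere. This parity device goes back to [Cai et al., 1992], and [Curticapean, 2024] uses it to isolate homomorphism counts.

Evaluate $Z_n$ with weights $\sum_e\varepsilon_eD^e$ inside $X$, weights $z_v$ from $v\in X$ to $V\setminus X$, and weights $\beta$ inside $V\setminus X$. The coefficient of $\prod_e\varepsilon_e$ is a sum over placements of the edge ends of $H$. A placement whose coincidences form the splitting $\rho$ contributes $\sum_Kc_K(\rho)\beta^K$ times the product of its entries of the $D^e$, where $\beta^K=\prod_{e\in K}\beta_e$.

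By Möbius inversion, this coefficient is a linear combination of the $\hom(H_\rho,D)$. The unsplit diagram has coefficient $\hat c(\beta)=\sum_K\hat c_K\beta^K$. In any other splitting, some block $B$ is a proper nonempty subset of the edges at a vertex, and $\sum_\xi\prod_{e\in B}\xi_e=0$. So the coefficient equals

$$\hat c(\beta)\ \hom(H,A)\ \prod_u2^{\deg u-1}.\tag{10}$$

To compute it, take a subset of the edges of $H$, set their $\varepsilon_e$ equal to one variable and the others to 0, and interpolate the term of degree $|H|$. Then apply inclusion and exclusion over the subsets. This takes $\mathcal O(n)$ calls to lemma 1. Repeating it with only one allowed value at every vertex of $H$ gives $\hat c(\beta)$ itself.

Choose the $\beta_e$ independently and uniformly from $\{1,\ldots,10n^2\}$. For any reals $a,b$, all but at most one choice gives $|a+\beta_eb|\ge\max(|a|,|b|)/(40n^2)$. Substitute the variables into the multiaffine polynomial $\hat c$ one at a time, following its largest coefficient. If $H$ is active, then with probability at least $0.9$,

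$$|\hat c(\beta)|\ge2^{-2n^2}(40n^2)^{-n^2}.$$

Use the member of the family with the largest computed $|\hat c(\beta)|$. Polynomially many bits of precision suffice to divide in (10) and round to the integer $\hom(H,A)$. The exponent $c$ of the running time depends only on the algorithm for the prior.

By assumption 2, this is impossible for some $k$. Put $t=t(k)$. For each finite family of diagrams of treewidth greater than $t$, there are then infinitely many $n$ at which no member is active. Enumerating the diagrams, we obtain one infinite sequence of $n$ along which each of them is eventually inactive.

**Step 2: inactive diagrams have small cumulants.** The sets $X_u$ contain many variables not used by $F_\rho$, and their factors $z_v$ distort the prior. We cancel this distortion with a weight depending only on $K$.

Define $g_K$ like $g_E$, using degrees in $K$. Let

$$\Psi(K)=\prod_{u\in H}\left(\frac{n_{\tau(u)}}{n\,g_K(u)}\right)^m\ \text{ if }|K|\ge n-m^2,\qquad \Psi(K)=0\ \text{ otherwise.}$$

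On forests $\Psi\le e^{\mathcal O(m)}$. We claim that

$$n^{|H|}\sum_K\Psi(K)\,c_K(\rho)=\langle\bar\phi_E(H_\rho)\rangle+o(1).\tag{11}$$

We may assume that $H_\rho$ is a forest. By symmetry we can draw $E$ first, and then place $X$ in it by a uniformly random type preserving injection. Each injection has probability $(1+o(1))\prod_un_{\tau(u)}^{-m}$. The following estimates are uniform in $E$.

If $|K|\ge n-m^2$, then $|g_K-g_E|\le2m^2/n$. Replacing $g_K$ by $g_E$ therefore changes $\Psi$ by a factor $1+\mathcal O(m^3/n)$. After this replacement the restriction on $|K|$ can be dropped. Indeed, when it fails, at least $m^2-|H|$ edges leave $X$, so these injections contribute at most $n^{|H|}e^{\mathcal O(m)-\Omega(m^2)}$. For given $E$, the left side of (11) becomes

$$(1+o(1))\ n^{|H|}\sum_\iota\prod_{v\in X}\frac{z_v^{\,\mathrm{out}(v)}}{n\,g_E(v)}+o(1),$$

where the sum is over the injections for which $E$ induces exactly $F_\rho$.

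Fix the positions of the vertices of $F_\rho$, and let $d$ be the sum of their degrees in $E$. For each other $v\in X$, the factor above is a probability distribution on positions, with atoms of size $\mathcal O(1/n)$. The sum over these positions is the probability that independent draws produce no collision and no extra edge. Since $E$ has fewer than $n$ edges, this probability is $1-\mathcal O((m^2+md)/n)$. The error remains $o(1)$ after summation, because a bound like (5) holds with an extra factor $d$.

If $H_\rho$ has $j$ components, what is left is $n^{-j}$ times a sum over embeddings of the components that neither overlap nor touch. Two components that overlap or touch form a single subtree of bounded size. By the argument for (5), they have total weight $\mathcal O(n)$ rather than $\mathcal O(n^2)$. Including them gives $\bar\phi_E(H_\rho)$ with error $\mathcal O(1/n)$, which proves (11).

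Multiply (11) by $\mu(\rho)$ and sum. There are at most $2^{n^2}$ sets $K$, so the left side tends to 0 when $H$ is inactive. Hence $\langle\kappa_E(H)\rangle\to0$. Finally apply this to two disjoint copies of $H$, whose cumulant is $\kappa_E(H)^2$. ∎

### Proof of lemma 3

**An expansion of $\Phi$.** By continuity, $\kappa(H)=0$ for all real labels $z>0$ when $H$ has treewidth greater than $t$. Let $U$ have no forced edges and no closed vertices. The part of degree $j$ of $\Phi(U)/\prod_vg(v)$ is

$$\frac1{2^jj!}\sum_{x_1,\ldots,x_{2j}}\bar\phi(F_x)\prod_{i=1}^jw_{x_{2i-1}x_{2i}},$$

where $F_x$ is the multigraph formed by these $j$ edges. Substitute (7) and exchange the sums. This shows that $\Phi(U)$ is a linear combination of polynomials $\hom(H,w)$ with $H$ of treewidth at most $t$.

**The permanent.** Let $h=(2t+2)^2$ and let $A$ be an $h\times h$ matrix of variables. Let $\mathcal N$ be the span of the $\hom(H',A)$ for bipartite multigraphs $H'$ of treewidth at most $2t+1$, with one side mapped to rows and the other to columns.

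The permanent of $A$ is not in $\mathcal N$. We recall the argument, which is as in [Curticapean et al., 2017]. The polynomials of nonisomorphic $H'$ with $h$ edges and no isolated vertices are linearly independent: in any combination, an injective monomial of a graph with the most vertices cannot cancel. By Möbius inversion, $h!\operatorname{per}A$ is a combination of the $\hom(H',A)$ over all quotients $H'$ of $h$ disjoint edges. Its terms are nonzero and their signs depend only on the number of vertices. Hence $K_{2t+2,2t+2}$, which has treewidth $2t+2$, has a nonzero coefficient.

**A network that computes it.** Fix any network $U$ with a vertex $v$. Let $Y_j$ be the partition function of $U$ with $j$ copies of $R$ attached at $v$, and suppose $Y_0\ne0$. Write $Y_1=aY_0$ and $Y_2=(a^2+\theta)Y_0$. We show that $\theta=0$.

Take a copy $R_i$ of $R$ for each row and a copy $R'_j$ for each column. For each pair $(i,j)$ take three copies of $U$. Link their vertices $v$ to the roots as follows:

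- the first to $R_i$ with weight $yA_{ij}$, and to $R'_j$ with weight $y$;
- the second to $R_i$ with weight $-yA_{ij}$;
- the third to $R'_j$ with weight $-y$.

The partition function of this network lies in $\mathcal N$. To see this, first suppose that there are no forced edges or closed vertices. In a term $\hom(H,w)$, fix for each vertex of $H$ the kind of copy it maps to and its position within that copy. What remains is a row index, a column index, or both. Each edge of $H$ contributes a constant, equalities between indices of the same kind at its two ends, and possibly a factor $A_{ij}$ using the indices at one end. The sum is thus a multiple of $\hom(H',A)$, where $H'$ is, up to repeated edges, a minor of the product $H\,\square\,K_2$. Its treewidth is at most $2t+1$.

Forced edges are recovered by giving them a common weight and taking the top coefficient. Closed vertices are recovered as limits $z\to0$. Both operations preserve membership in $\mathcal N$, since its part of bounded degree has finite dimension.

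Now take the coefficient of $y^{2h}$. A copy of $R$ that uses no link contributes $\Phi(R)=0$, so each of the $2h$ copies uses exactly one. Expand $a^2+\theta$ at every copy of $U$ with two links in use. The pairs $(i,j)$ that contribute $\theta$ form a matching. An unmatched row or column contributes $a$ times the sum of its link weights, which is zero. The coefficient is therefore

$$Y_0^{3h^2}\,\theta^h\operatorname{per}A .$$

Since it lies in $\mathcal N$, we get $\theta=0$. That is, $Y_0Y_2=Y_1^2$.

**Conclusion.** Let $U$ be the tree $C$, with variable edge weights and all $z>0$. The $Y_j$ are multiaffine polynomials in the weights, and $Y_0$ is positive at $w=0$. So $Y_0Y_2=Y_1^2$ holds identically.

A multiaffine polynomial is square free, so $Y_1=aY_0$ for a polynomial $a$. Then $Y_2=a^2Y_0$ is multiaffine, which makes $a$ constant. Setting $w=0$ gives $a=\Phi(v+_vR)/g(v)$. Comparing the coefficients of the product of all the weights proves the lemma. Closed vertices other than $v$ follow by continuity. ∎

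### Proof of lemma 4

A closed vertex has $\Phi=0$, since $E_n$ has no isolated vertices. By lemma 3, attaching one of type $\sigma$ at a vertex $v$ with label $(\tau,z)$, $z>0$, multiplies $\phi$ by a number $\alpha(z)\ge0$. We must show that $\alpha$ is constant.

Let $G_\ell(z)$ be the value of $\phi$ on the star formed by $v$ and $\ell$ such leaves. Then $G_\ell=\alpha^\ell G_0$, and $\alpha=G_1/G_0$ is analytic on $(0,1)$.

Add to the star one more neighbour of $v$, sum over its type, and let its $z$ increase to 1. Call the limit $N_\ell(z)$. Again $N_\ell=\alpha^\ell N_0$.

Both $G_\ell'$ and $N_\ell$ count embeddings of the star together with a further neighbour of the centre. In $N_\ell$ this neighbour has degree at most $d$, with $d\to\infty$ after $n$. At most $2n/d$ variables have degree greater than $d$. As $E_n$ is a tree, at most $4n/d$ variables have two such neighbours. So in the limit at most one neighbour of the centre is missed, and comparing coefficients gives

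$$0\le G_\ell'-N_\ell\le G_\ell/z .$$

Where $\alpha>0$, divide by $\alpha^\ell$. The quantity $\ell G_0\alpha'/\alpha+G_0'-N_0$ is then bounded as $\ell\to\infty$, so $\alpha'=0$. Hence $\alpha$ is constant. The case $z=0$ follows by continuity. ∎

### Proof of lemma 5

Let $\lambda^L_\tau$ be the sum in (9) restricted to $|S|\le L$. By lemma 4, marking one small branch at a vertex of type $\tau$, and removing its factor $z$, multiplies $\phi$ by $\lambda_\tau^L$. For a single vertex this gives $\lambda^L_\tau g\le\partial g/\partial z$. So $\lambda_\tau$ is finite.

Likewise, marking a set of $i$ small branches multiplies $\phi$ by $(\lambda^L_\tau)^i/i!$. If there are $j$ small and $b$ large branches at a vertex, then

$$s^jz^b=\sum_i\binom ji(s-z)^iz^{j+b-i}.$$

Each coefficient involves only finitely many terms. The limit as $n\to\infty$ is therefore the series $\exp\big(\sum_v\lambda^L_{\tau(v)}(s_v-z_v)\big)\phi(C)$. Letting $L\to\infty$ gives the stated limit, and setting $s=0$ shows that $\psi(C)$ has nonnegative coefficients.

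The edges of $E_n$ with more than $L$ vertices on each side form a subtree, which we call the *skeleton*. It has at most $n/L$ leaves, and hence at most $n/L$ vertices of degree three or more. An embedding with three large branches contains one of these vertices. For prescribed degrees there are only $\mathcal O(n/L)$ such embeddings. So $\psi(C)$ has degree at most 2. ∎

### Proof of lemma 6

Suppose $\sum_S\nu(S)=1-\delta$ with $\delta>0$. For every $L$ and all large $n$, the skeleton has at least $\delta n/2$ edges. At most $4n/L$ of them meet a vertex whose skeleton degree is not 2. At most $2n/d$ variables have degree greater than $d$ in $E_n$.

Fix $d$ large. For all large $L$ and then $n$, there are at least $\delta n/4$ paths on four vertices, all of which have skeleton degree 2 and degree at most $d$. Some pattern of degrees and types $\tau_1\tau_2\tau_3\tau_4$ occurs with a frequency bounded away from 0 for arbitrarily large $L$. Each subpath has a large branch at both ends. Lemma 5 gives:

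(∗) *For each subpath $C$ of $\tau_1\tau_2\tau_3\tau_4$ with at least two vertices, the product of the variables at its two ends has a positive coefficient in $\psi(C)$.*

Let all $z$ be positive. Let $C$ have root $x$, and let $C^+$ be $C$ with a new neighbour $x'$ of $x$. Suppose $\phi(C),\phi(C^+)>0$. Force the edges of $C$, and give $xx'$ the weight $-\phi(C)g(x')/\phi(C^+)$. The resulting network has $\Phi=0$. By lemma 3, for every labelled tree $B$ and $u\in B$,

$$\frac{\phi(B+_uC)}{\phi(C)}-\frac{\phi(B+_uC^+)}{\phi(C^+)}=a\,\phi(B),\tag{12}$$

where $a$ depends on $B$ only through the label of $u$. The exponential factors cancel, so (12) also holds for $\psi$.

Let $u$ have type $\tau_2$. Let $C_1$ be a single vertex $x$ of type $\tau_3$. Let $C_3$ be the path $x'xx''$ with types $\tau_2\tau_3\tau_4$, rooted at $x$. By (∗), we can apply (12) twice to pass from $C_1$ to $C_3$.

Let $J(B,C)$ consist of the monomials of $\psi(B+_uC)$ that contain a variable of $C$. By lemma 4, the other monomials sum to $\psi(B)$ times a constant that does not depend on $B$. Hence

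$$\frac{J(B,C_1)}{\psi(C_1)}-\frac{J(B,C_3)}{\psi(C_3)}=a'\,\psi(B),\tag{13}$$

where $a'$ again depends on $B$ only through the label of $u$.

First take for $B$ the path $u'uu''$ with types $\tau_1\tau_2\tau_3$. Since $\psi$ has degree at most 2, the left side of (13) has no term in $z_{u'}z_{u''}$. By (∗), $\psi(B)$ has one. So $a'=0$.

Now take for $B$ the single vertex $u$. We obtain the polynomial identity

$$J(u,C_1)\,\psi(C_3)=J(u,C_3)\,\psi(C_1).$$

By (∗), the monomial $z_uz_xz_{x'}z_{x''}$ has a positive coefficient on the left. It cannot occur on the right, because $\psi(C_1)$ involves only $z_x$ and $J(u,C_3)$ has degree at most 2. This is a contradiction. ∎

### Proof of theorem 9

Fix a small $\eta>0$. Choose nonnegative rationals $b_{\tau\sigma}\le(1-\eta)M_{\tau\sigma}/p_\sigma$, each within $\eta$ of this bound.

Pick a hub uniformly at random. Every other variable $v$ independently chooses a parent. It chooses each variable $u$ other than the hub, itself included, with probability $\Pi_{vu}=b_{\tau(u)\tau(v)}/n$. Otherwise it chooses the hub. By (2), the hub is chosen with probability at least $\eta/2$ for large $n$. Condition on the result being a tree, and forget the directions.

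This prior is symmetric. By the directed Matrix Tree Theorem [Tutte, 1948], $Z_n$ is an average of $n$ ratios of determinants.

The same theorem shows that the conditioning event has probability $\det(I-\Pi)$. The matrix $\Pi$ has rank at most $|\Gamma|$ and spectral radius at most $1-\eta/2$. So this probability is at least $(\eta/2)^{|\Gamma|}$.

Before conditioning, explore the descendants of a variable. The numbers of children are binomial and tend to independent Poisson variables with means $M'_{\tau\sigma}=b_{\tau\sigma}p_\sigma$. Explorations from two variables are asymptotically independent. By Chebyshev's inequality, the fringe frequencies tend to $\nu_{p,M'}$ in probability. Conditioning on an event of probability bounded below preserves this, as does moving the root to variable $n$.

Finally, $\nu_{p,M'}\to\nu_{p,M}$ pointwise as $\eta\to0$, and hence in total variation. ∎
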